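# Infinite range of noiseless correlated attractors in recurrent neural networks with long learning windows or near-critical anti-Hebbian synapses

Claude

*Autonomous unpublished manuscript*

**Abstract.** The classical correlated attractor of a network that stores a sequence in symmetric nearest-neighbour synapses overlaps with nine patterns, however long the sequence is. We prove that this finite range is lost under two known ways of lengthening the association. The results concern the mean-field theory at zero temperature and zero load. For every sufficiently long non-increasing learning window whose entries are of the order of its inverse length, no non-zero fixed point with non-negative overlaps has finite range in the absence of a self-interaction, and the local field has no gap at the origin. The same holds for overlaps of arbitrary sign when an anti-Hebbian term nearly cancels the nearest-neighbour synapses. For long sequences, any inhibitory self-interaction then makes a macroscopic fraction of neurons flip in every state of these two classes, whereas any excitatory one allows fixed points of finite range.

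## 1. Introduction

Recordings in the temporal cortex of monkeys show that unrelated stimuli, learned in a fixed order, evoke correlated activity [1]. Griniasty, Tsodyks and Amit accounted for this with synapses that couple each pattern to its two neighbours in the sequence [2]. Without noise, a stimulus drives their network to a correlated attractor whose overlaps are exactly zero from the fifth neighbour onwards [2, 3]. This finite range makes the attractor independent of the length of the sequence. It is also the reason for keeping finitely many condensed patterns in studies of the storage capacity [4, 5].

Two ways of obtaining a longer association have been found since. Haga and Fukai reversed the sign of the Hebbian term [6], and Jiang *et al* coupled all patterns within a learning window of length $d$ [7]. Both groups measured the span numerically, as the distance at which the correlation between attractors drops below $10^{-2}$. Such a measurement cannot tell whether the attractors still terminate. The rigorous work known to us does not decide this either. It includes a conditional derivation of the saddle-point equations [8] and the construction of finite mixtures of patterns in networks without sequential synapses [9].

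The question matters for the synchronous dynamics. Metz and Theumann [10] added a self-interaction $J_0$ to the nearest-neighbour model and asked whether a macroscopic number of flipping spins could destabilise the correlated states. They found these states to be well separated from the cyclic phases. Now, a state can withstand $J_0<0$ without flips only if its local fields avoid an interval around zero, and such a gap forces a finite range. The robustness of correlated attractors to inhibition thus depends on whether they terminate.

The difficulty is arithmetical. The local field is a sum of random signs with self-consistent weights, and a pattern with a tiny weight has a non-zero overlap only if the rest of the sum can be equally tiny. One needs lower bounds on small-ball probabilities at all scales. These can fail for weights that lie on a lattice, and even geometric weights can give a singular distribution [11].

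In this paper we prove that both mechanisms, taken far enough, destroy the finite range and the gap at zero temperature and zero load. There are no exceptional parameter values. For windows we assume non-negative overlaps, as produced by a stimulus, and for anti-Hebbian synapses we treat all fixed points. It follows that $J_0=0$ is the exact threshold for non-zero fixed points of finite range in these classes.

The proof follows the density of the local field near the origin from large to small scales. This density sets the rate at which the weights decay, and it must fall to zero if the attractor terminates. On the way it would pass a value at which the weights halve over an integer number of patterns. As Wintner observed [12], sums with such weights are sums of uniform variables and hence smooth. We show that this smoothness stops the density from changing, so that the value cannot be crossed.

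Section 2 defines the model and section 3 develops the multiscale estimates. The theorems are stated and proved in section 4, and section 5 discusses their scope.

## 2. The model

Consider $N$ Ising neurons and a cyclic sequence of $c$ independent, unbiased binary patterns, with couplings

$$J_{ij}=\frac1N\sum_{\mu,\rho}\xi_i^\mu A_{\mu\rho}\xi_j^\rho\quad(i\ne j),\qquad J_{ii}=J_0 .$$

Here $A$ is the convolution with a symmetric sequence $a$. We use the mean-field description of [10], in which $N\to\infty$ at fixed $c$, at zero temperature. From now on $j,k,l$ label patterns, which we also call sites.

A *state* is a variable $\sigma=\pm1$, representing a typical neuron, jointly distributed with independent unbiased signs $\xi^k$. Its overlaps, weights and local field are

$$m_k=\mathbb E[\xi^k\sigma],\qquad w=Am,\qquad h=\sum_kw_k\xi^k. \tag{1}$$

One synchronous step replaces $\sigma$ by $\operatorname{sgn}(h+J_0\sigma)$. The state is a *fixed point* if

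$$\sigma h+J_0\ge0\quad\text{almost surely}. \tag{2}$$

This allows any rule for breaking ties. For $J_0=0$ it covers all solutions of the usual equations $m_k=\mathbb E[\xi^k\operatorname{sgn}h]$. We also allow $c=\infty$, with sites in $\mathbb Z$. Bessel's inequality gives $\|m\|\le1$ in the $\ell^2$ norm, so (1) makes sense. A state then has *finite range* if only finitely many $m_k$ are non-zero.

The model of [10] has $a_0=\nu$ and $a_{\pm1}=1-\nu$. At $\nu=1/2$ the classical attractor, listed from its centre outwards, is

$$m=\tfrac1{128}(77,51,13,3,1,0,\dots),\qquad w=\tfrac1{256}(179,141,67,17,4,1,0,\dots).$$

Its field is an odd multiple of $1/256$, so it remains a fixed point for $J_0\ge-1/256$.

We study two families, both normalised by $\sum_ja_j=1$.

* **(W) Learning windows.** The $a_j$ are non-negative, non-increasing in $|j|$ and zero for $|j|>d$, with $d$ an integer. Moreover $a_0\le B/d$ for a fixed $B\ge1$. Examples are the uniform window of [7] and the triangular window $a_j=(d-|j|)_+/d^2$.
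* **(AH) Anti-Hebbian synapses.** Here $A=1+d^2\Delta$, where $(\Delta m)_k=m_{k+1}-2m_k+m_{k-1}$ and $d>0$ is real. This is the model of [6] with $a_0/a_1=-2+d^{-2}$.

The reach of $A$ is $b=d$ for (W) and $b=1$ for (AH), and we take $c>2b$. For (W), a state is *admissible* if all $m_k\ge0$. For (AH), every state is admissible. We write $Q(m)=m\cdot Am$, so that the energy per neuron is $-Q/2$.

## 3. The multiscale approach

Throughout this section $c=\infty$, $J_0=0$, and $\sigma$ is an admissible fixed point with $m\neq0$. Then $w\ne0$, because the symbol of $A$ has finitely many zeros. Fix $B\ge1$ and $0<\varepsilon\le1/2$. The letters $C$ and $\gamma$ denote large and small positive constants that depend only on $B$ and $\varepsilon$, and $d$ is sufficiently large in terms of $B$ and $\varepsilon$.

Put $\tau=\max|w_k|$, $h_k=h-w_k\xi^k$ and

$$D(x)=\frac{\mathbb P(|h|\le x)}{x}.$$

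Let $\omega(r)$ be the least number such that

$$|\mathbb P(|h|\le x)-D(r)x|\le r\omega(r),\qquad |m_k-D(r)w_k|\le r\omega(r) \tag{3}$$

for all $0<x\le r$ and all $k$ with $|w_k|\le r$. Thus $D(r)$ is the gain of the network at scale $r$, and $\omega(r)$ measures the departure from linear response.

We begin with facts about threshold functions. Parts (a) and (b) are standard [13], and the estimate behind (c) goes back to [14]. We include proofs in order to cover arbitrary ties.

**Lemma 1.**

(a) *$w_km_k\ge0$ and $\mathbb P(|h_k|<|w_k|)\le|m_k|\le\mathbb P(|h_k|\le|w_k|)$.*

(b) *If $|w_j|>|w_k|$, then $|m_j|\ge|m_k|$.*

(c) *For $x\ge\tau$, $D(x)\le C/\|w\|\le C\max|m_k|/\tau$.*

*Proof.* The mean $\bar\sigma=\mathbb E[\sigma|\xi]$ lies in $[-1,1]$ and equals $\operatorname{sgn}h$ where $h\ne0$. Comparing the two values of $\xi^k$ gives (a). For (b), change the signs of the two patterns so that their weights and overlaps are non-negative. Then $m_j-m_k=\frac12\mathbb E[\bar\sigma(+,-)-\bar\sigma(-,+)]\ge0$, where the arguments are $\xi^j$ and $\xi^k$.

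The first bound in (c) follows from the Berry–Esseen theorem [15]. For the second, let $j,k$ carry the two largest moduli $\tau\ge\tau'$, and put $Z=h-w_j\xi^j-w_k\xi^k$. Then

$$2\tau\max|m_l|\ge\mathbb E[\sigma(h-Z)]\ge\mathbb E|h|-\mathbb E|Z|\ge\tfrac12\mathbb E(\tau+\tau'-|Z|)_+ .$$

It suffices to show that $\mathbb P(|Z|\le\tau'+\tau/4)\ge\gamma\tau/\|w\|$. By Chebyshev's inequality and symmetry, some $x\in\{0,\tau/2,\tau,\dots\}$ has $\mathbb P(|Z-x|\le\tau/4)\ge\gamma\tau/\|w\|$. If $x=0$ we are done. Otherwise, on this event the partial sums of $Z$ come within $\tau'/2$ of $x/2$. Reversing all signs after the first such time preserves the measure and gives $|Z|\le\tau'+\tau/4$. ∎

The next lemma is a local version of Esseen's smoothing argument [15].

**Lemma 2.**

(a) *Let $L\ge r$ and $U,\Omega>0$. Suppose that for each site $k$ there is a finite set $S\not\ni k$ with $\sum_{j\in S}|w_j|\le L$ and*

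$$\prod_{j\in S}|\cos tw_j|\le C(1+Ut)^{-4}\qquad(0\le t\le\Omega). \tag{4}$$

*Then*

$$\omega(r)\le C\,D(5L)\,\frac LU\left(\frac1{\Omega r}+\frac{r^2}{U^2}\right).$$

(b) *Suppose that $q$ is large and that $q+1$ weights have moduli in $[0,r]$ which are pairwise at least $\gamma r/q$ apart. Then $\omega(r)\le Cq^{-1/2}D(5qr)$.*

*Proof.* (a) Fix $k$ with $|w_k|\le r$, and write $h_k=Y+Z$ with $Y=\sum_{j\in S}w_j\xi^j$. Let $V$ be independent, with density proportional to $(\sin(x/4)/x)^4$. Then $\mathbb E|V|<\infty$, and the characteristic function of $V$ vanishes outside $[-1,1]$. By Fourier inversion, $Y+V/\Omega$ has an even density $\psi$ with $\psi\le C/U$ and $|\psi''|\le C/U^3$.

For any interval $I$ it follows that $\mathbb P(Y\in I)\le C(|I|+1/\Omega)/U$. Applying this to the neighbourhoods of radius $|V|/\Omega$ of the endpoints of $I$ gives

$$\Big|\mathbb P(Y\in I)-\int_I\psi\Big|\le\frac{C}{U\Omega}.$$

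If $I\subset[-2r,2r]$, the event $h_k\in I$ requires $|Z|\le3L$, which has probability at most $5LD(5L)$. The function $\Psi(x)=\mathbb E[\psi(x-Z);|Z|\le3L]$ is even. Conditioning on $Z$ and expanding $\Psi$ at zero, we obtain

$$\mathbb P(h_k\in I)=\Psi(0)|I|+O(\mathcal E),\qquad \mathcal E=LD(5L)\left(\frac1{U\Omega}+\frac{r^3}{U^3}\right).$$

Lemma 1(a) now gives $m_k=2\Psi(0)w_k+O(\mathcal E)$. Averaging over $\xi^k$ gives $\mathbb P(|h|\le x)=2\Psi(0)x+O(\mathcal E)$ for $x\le r$. The case $x=r$ lets us replace $2\Psi(0)$ by $D(r)$ in both relations.

(b) Let $S$ consist of $q$ of the given sites, avoiding $k$, and let $0<t\le q/r$. For small $\eta$, the set of $v\in[0,r]$ with $|\sin tv|\le\eta\min(1,tr)$ consists of at most $2+tr/\pi$ intervals, each of length at most $\pi\eta\min(1,tr)/t$. It contains at most $2+q/\pi+C\eta q\le q/2$ of the moduli. Hence the product in (4) is at most $\exp[-\gamma q\min(1,t^2r^2)]$. Apply (a) with $L=qr$, $U=\sqrt q\,r$ and $\Omega=q/r$. ∎

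We now define the gain that cannot be crossed. Let

$$\Lambda(z)=\sum_ja_je^{zj},\qquad n=\lceil d/\varepsilon\rceil,\qquad\lambda=\frac{\ln2}{n},\qquad\kappa=\frac1{\Lambda(\lambda)},\qquad f=m-\kappa w .$$

The linear equation $w=\kappa Aw$ has the solution $w_k=2^{-k/n}$.

For (W), put $\ell=\lfloor d/8B\rfloor$. The entries with $|j|<\ell$ sum to at most $1/4$, so monotonicity gives

$$a_j\ge\frac1{4d}\qquad(|j|\le\ell). \tag{5}$$

In both families, therefore, $\sum_j a_jj^2\ge\gamma d^2$.

**Lemma 3.** *For (W) there is a constant $\zeta\in(0,1/4]$ such that $w_k-2w_{k+n}=\sum_j\Gamma_jf_{k-j}$, where*

$$|\Gamma_j|\le\frac Cd\,e^{-(1+2\zeta)\lambda j}\quad(j\ge0),\qquad|\Gamma_j|\le\frac Cd\,e^{-\lambda|j|/2}\quad(j<0).$$

*Proof.* Since $(1-\kappa A)w=Af$, the identity holds for the kernel given on the imaginary axis by

$$\sum_j\Gamma_je^{zj}=(1-2e^{-nz})\Lambda+\kappa\Lambda^2\Xi,\qquad\Xi(z)=\frac{1-2e^{-nz}}{1-\kappa\Lambda(z)}.$$

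We claim that $\Xi$ is analytic and bounded by $C$ for $z=x+it$ with $-\lambda/2\le x\le(1+2\zeta)\lambda$. By periodicity we may take $|t|\le\pi$.

The numerator and denominator both vanish at $\lambda$. There $\Lambda'\ge\gamma d$, and $|\Lambda''|\le Cd^2$ nearby. This proves the claim on a disc $|z-\lambda|\le2\rho/d$, for a small constant $\rho$. Away from the disc we use

$$\operatorname{Re}(1-\kappa\Lambda(z))=[1-\kappa\Lambda(x)]+\kappa\sum_ja_j\cosh(xj)(1-\cos tj).$$

By (5), the last sum is at least $\gamma\min(1,d^2t^2)$. The bracket is at least $-C\zeta$ throughout the strip, and at least $\gamma$ when $x\le\lambda-\rho/d$. For small $\zeta$, every point of the strip outside the disc has $|t|\ge\rho/d$ or $x\le\lambda-\rho/d$. The real part is then at least $\gamma$, which proves the claim.

The first term of the generating function contributes $a_j-2a_{j+n}$, which obeys the stated bounds. For the second, shift the Fourier integral to either edge of the strip and use $\frac1{2\pi}\int_{-\pi}^\pi|\Lambda(x+it)|^2dt=\sum_j a_j^2e^{2xj}\le C/d$. ∎

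For (AH) take $\zeta=1/4$. In both cases set

$$\lambda'=(1+\zeta)\lambda,\qquad\kappa'=1/\Lambda(\lambda'),\qquad\kappa_1=(\kappa+\kappa')/2 .$$

Then $\lambda'\le\varepsilon/d$. From $\Lambda(x)=1+\sum_ja_j(\cosh xj-1)$ we get

$$\kappa'\ge1-\varepsilon^2\ge\tfrac34,\qquad\kappa-\kappa'\ge\gamma,\qquad1-\kappa\ge\gamma. \tag{6}$$

**Lemma 4.** *For (W) the following hold.*

(a) *$m_k\le Cw_k$ for every $k$.*

(b) *Let $s\ge0$, and suppose that $m_k\ge\kappa'w_k$ whenever $w_k>s$. Then $w_j\le Ce^{\lambda'|j-k|}(w_k+s)$ for all $j,k$.*

*Proof.* Every site $j$ is an endpoint of a block of $\ell+1$ consecutive sites on which $w\ge w_j/8B$. To see this, suppose by symmetry that the terms $l\le j$ give at least half of $w_j=\sum_la_{j-l}m_l$. For $j-\ell\le k\le j$ and $l\le j$, monotonicity and (5) give $a_{k-l}\ge a_{j-l}/4B$, as required.

(a) The blocks show that $Aw\ge\gamma w$. By Khintchine's inequality,

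$$\|w\|^2=m\cdot Aw\ge\gamma\, m\cdot w=\gamma\,\mathbb E|h|\ge\gamma\|w\|,$$

so $\|w\|\ge\gamma$. Lemma 1 then gives $m_k\le\mathbb P(|h|\le2\tau)\le C\tau$, which settles the case $w_k\ge\tau/8B$.

If $0<w_k<\tau/8B$, let $j$ be the last site with $w_j>8Bw_k$. On its block $m\ge m_k$, by Lemma 1(b). Hence $8Bw_k\ge w_{j+1}\ge\ell m_k/4d$. Finally, $w_k=0$ implies $m_k=0$, because $w_k\ge a_0m_k$.

(b) We have $m\ge\kappa'(w-s)$ everywhere, so $v=w+s\kappa'/(1-\kappa')$ satisfies $v\ge\kappa'Av$. By (5), a lower bound for $v$ on an interval of at least $\ell+1$ sites extends by $\lfloor\ell/2\rfloor$ sites on each side, at the cost of a constant factor. Starting from the block of $j$, a bounded number of extensions gives $v\ge\gamma w_j$ on $[j-d,j+d]$.

The sequence $z_k=v_k-\gamma w_je^{-\lambda'(k-j)}$ is non-negative on $[j,j+d]$, satisfies $z\ge\kappa'Az$, and has non-negative lower limit at $+\infty$. Since $\kappa'<1$, it has no negative minimum on $k\ge j$. This proves (b) for $k\ge j$, and the other side is symmetric. ∎

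We next descend through the scales

$$r_i=2^{-i}\tau,\qquad D_i=D(r_i),\qquad\omega_i=\omega(r_i)\qquad(i=0,1,\dots).$$

Let $X$ be the first index with $D_X<\kappa_1$, or $X=\infty$ if there is none. Put $\theta=d^{-1/20}$.

**Lemma 5.** *We have $D_0\ge1-\theta$, and for every $i\le X$:*

(a) *$\omega_i\le\theta D_i$;*

(b) *$m_k/w_k\ge\kappa'$ whenever $|w_k|>r_i$;*

(c) *$D(x)\le CD_i(x/r_i)^{1/10}$ for $x\ge r_i$;*

(d) *there is a site $k_*$ such that $|w_k|\le r_i$ for all $k>k_*$, and $|w_k|\ge r_i/4$ for $k_*<k\le k_*+25$.*

*Proof.* We use induction on $i$. Write $r=r_i$. Let $M=\max|m_k|/\tau$ if $i=0$, and $M=D_i$ otherwise. We first check (b) and the statements

$$M\ge\tfrac12,\qquad D(x)\le CM(x/r)^{1/10}\quad(x\ge r), \tag{7}$$

$$\max|m_k|\ge Mr/2,\qquad|m_k|\ge Mr/2\quad\text{if }|w_k|>r. \tag{8}$$

Let $i=0$. By Lemma 1(b), one site $k$ maximises both $|m_k|$ and $|w_k|$. There $|w_k|\le|m_k|$. For (W) this holds because $A$ is an average. For (AH) it holds because $m_k(\Delta m)_k\le0\le m_kw_k$. Thus $M\ge1$. The rest of (7) is Lemma 1(c), while (b) and (8) are immediate. We shall see at the end of the proof that $|D_0-M|\le\theta M$ in this case.

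Let $i\ge1$. For $i'<i$, (3) and the induction hypothesis show that $D(x)$ and $m_k/w_k$ lie within $2\theta D_{i'}$ of $D_{i'}$ when $x$ and $|w_k|$ lie in $[r_{i'+1},r_{i'}]$. Since $D_{i'}\ge\kappa_1$, this gives (b) and $M\ge1/2$. It also gives $D_{i'}\le(1-2\theta)^{-(i-i')}D_i$. Together with the case $i=0$ this yields (7), with a constant independent of $i$. If $r_{i'+1}<|w_k|\le r_{i'}$, then

$$|m_k|\ge\tfrac12(1-2\theta)D_{i'}r_{i'}\ge\tfrac12(1-2\theta)D_{i-1}r_{i-1}\ge Mr/2,$$

which is (8).

We now verify the hypothesis of Lemma 2(b) with $q=\lfloor d^{1/4}\rfloor$.

*Case (W).* Let $k_*$ be the last site with $w_k\ge r$. Lemma 4 with $s=r$ gives $m_j\le Cr$ for $j\ge k_*-d$. The total variation of $a$ is $2a_0$, so $|w_{k+1}-w_k|\le Cr/d$ for $k\ge k_*$. The weights therefore pass from $r$ to zero in steps of at most $Cr/d$. This supplies the separated weights and proves (d).

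*Case (AH).* Put $y=Mr/2$, and let $k_*$ be the last site with $|m_k|\ge y$. For $k>k_*$ we have $|w_k|\le r\le4y$ by (7) and (8), and hence $|(\Delta m)_k|\le5y/d^2$. Comparing an increment of $m$ with the mean of the next $\lceil d\rceil$ increments gives

$$|m_{k+1}-m_k|\le Cy/d\qquad(k\ge k_*). \tag{9}$$

So there are $q+1$ sites beyond $k_*$ whose values of $|m|$ are pairwise at least $y/4q$ apart. We show that their weights are separated too.

Take two of them, with $|m_j|>|m_k|$, and let $n_1=\lceil C_1q^2\rceil$ for a large constant $C_1$. Since $q^3\ll d$, (9) provides $n_1$ sites $l$ with $|m_l|$ in the top third of $(|m_k|,|m_j|)$, and $n_1$ sites $l'$ with $|m_{l'}|$ in the bottom third. By Lemma 1(b), all their weights have moduli in $[|w_k|,|w_j|]$. Pair these sites, change signs so that their overlaps are positive, and set

$$G=\sum_{\rm pairs}(\xi^l-\xi^{l'}),\qquad V=\tfrac12\sum_{\rm pairs}(w_l-w_{l'})(\xi^l-\xi^{l'}),\qquad Z=h-V .$$

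Suppose that $|w_j|-|w_k|\le r/\sqrt{n_1}$. Condition on all the sums $\xi^l+\xi^{l'}$ and on all other patterns. Then $Z$ is fixed, while $G$ and $V$ are centred sums of independent signs, with variances at most $4n_1$ and $r^2$. Also $\sigma=\operatorname{sgn}Z$ unless $|V|\ge|Z|$. The inequalities of Cauchy–Schwarz and Hoeffding give

$$\frac{n_1y}{12q}\le\mathbb E[\sigma G]=\mathbb E[(\sigma-\operatorname{sgn}Z)G]\le C\sqrt{n_1}\,\mathbb E\,e^{-Z^2/4r^2}\le C\sqrt{n_1}\,Mr .$$

The last step uses (7) and the bound $\mathbb P(|Z|\le x)\le\frac43\mathbb P(|h|\le x+2r)$, which follows from Chebyshev's inequality for $V$. Thus $\sqrt{n_1}\le Cq$, a contradiction for large $C_1$. The moduli of the weights are therefore $\gamma r/q$ apart.

In both cases, Lemma 2(b) and (7) give $\omega_i\le CMd^{-1/10}$. For $i\ge1$ this proves (a). For $i=0$, (3) at the maximising site gives $|D_0-M|\le\omega_0\le\theta M$, and hence (a) and $D_0\ge1-\theta$. Part (c) now follows from (7). For (AH), part (d) follows from (9), (3) and (a). ∎

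Lemma 5 says that the gain changes slowly, which does not prevent it from drifting to zero over many scales. The following lemma shows that the drift is of second order near $\kappa$. Define

$$u_i=\min(D_{i+1},2)-\kappa,\qquad\langle i\rangle=\min(i,X-i),\qquad K=2+\lceil4/\zeta\rceil .$$

By (3) and Lemma 5(a), for indices between $0$ and $X$,

$$|u_{i\pm1}-u_i|\le\min(6\omega_i,C\theta),\qquad\omega_i\le3\theta\ \text{ if }|u_i|\le\tfrac12. \tag{10}$$

**Lemma 6.** *There is a constant $R_0$ with the following property. Let $R\ge R_0$ be an integer and $\delta=2^{-R}$. Suppose that $\langle i\rangle\ge KR$, and that $|u_{i'}|+\omega_{i'}\le\delta$ whenever $|i'-i|\le KR$. Then $\omega_i\le\delta^2$.*

*Proof.* Write $r=r_i$. For the indices in question $|D_{i'}-\kappa|\le2\delta$, so (3) gives

$$|f_k|\le6\delta\max(|w_k|,\delta^Kr)\qquad\text{if }|w_k|\le\delta^{-K}r. \tag{11}$$

We first show that the weights nearly halve every $n$ sites. Precisely, if $\delta^3r\le y\le2\delta^{-2}r$ and $|w_j|\le y$ for all $j\ge k$, then

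$$|w_k-2w_{k+n}|\le C_2\delta y. \tag{12}$$

For (W), Lemma 5(b) allows us to use Lemma 4(b) with $s=\delta^Kr$. This gives $w_{k-j}\le Cye^{\lambda'j_+}$, where $j_+=\max(j,0)$. If $w_{k-j}\le\delta^{-K}r$, we bound $f_{k-j}$ by (11). Otherwise $j>0$ and $e^{\lambda'j}\ge\gamma\delta^{2-K}$, so that $e^{\zeta\lambda j/2}\ge\gamma/\delta$. We then use $|f|\le Cw$, from Lemma 4(a). In either case

$$|f_{k-j}|\le C\delta y\,e^{(1+3\zeta/2)\lambda j_+},$$

and Lemma 3 gives (12).

For (AH), put $e_j=m_{j+1}-e^{-\lambda}m_j$. The equation $w=Am$ reads

$$e_{j-1}=e^{-\lambda}\Big(e_j+\frac{f_j}{\kappa d^2}\Big).$$

The $e_j$ are bounded, so iteration and (11) give $|e_j|\le C\delta y/d$ for $j\ge k$. Summing over $n$ sites gives $|m_{k+n}-m_k/2|\le C\delta y$. Since $\kappa w=m-f$, (12) follows.

Now apply Lemma 5(d) at the scale $U=\delta^{-2}r=r_{i-2R}$. By (12) and induction on $p\le5R$,

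$$|w_j|\le2^{-p}(1+C_2\delta)^pU\le2^{1-p}U\qquad(j>k_*+pn),$$

provided that $R_0$ is large. Each of the 25 sites $k$ following $k_*$ starts a chain $v_p=w_{k+pn}$, and these chains are disjoint. Along a chain $|v_p-2v_{p+1}|\le2^{1-p}C_2\delta U$. As $|v_0|\ge U/4$, it follows that

$$U/8\le2^p|v_p|\le2U\qquad(0\le p\le5R).$$

We use an approximate form of Viète's product. Let $\Pi_p=|\sin tv_p|\prod_{l=1}^p|\cos tv_l|$. The double-angle formula gives $2\Pi_{p+1}\le\Pi_p+t|v_p-2v_{p+1}|$, whence

$$2^p\,\Pi_p\le1+2C_2\,p\,\delta\, Ut .$$

For $1\le Ut\le\delta^{-5}$, choose $p=\lceil\log_2Ut\rceil$. Then $1/16\le t|v_p|\le2$, so $|\sin tv_p|\ge1/20$, and

$$\prod_{l=1}^{5R}|\cos tv_l|\le\frac{20}{Ut}+CR\delta\le C(Ut)^{-1/6}.$$

Any given site is avoided by 24 of the chains. Their union satisfies (4) with $L=48U$ and $\Omega=\delta^{-3}/r$. Lemma 5(c) at the scale $U$ gives $D(5L)\le C$. By Lemma 2(a), $\omega_i\le C(\delta^3+\delta^4)\le\delta^2$. ∎

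## 4. Results

We begin with the infinite sequence.

**Theorem 1.** *Let $B\ge1$ and $0<\varepsilon\le1/2$. There are $d_0$ and $\gamma>0$ such that the following holds for (W) and (AH) whenever $d\ge d_0$, $c=\infty$ and $J_0=0$. Every admissible fixed point with $m\ne0$ has infinitely many non-zero overlaps, and*

$$\mathbb P(|h|\le x)\ge(1-\varepsilon)x\quad(0<x\le\max|w_k|),\qquad|m_k|\ge(1-\varepsilon)|w_k|\quad(k\in\mathbb Z). \tag{13}$$

*For (W) all overlaps are positive, with*

$$m_k\ge\gamma\,m_j\,e^{-\varepsilon|j-k|/d}\qquad(j,k\in\mathbb Z). \tag{14}$$

*Proof.* It is enough to show that $X=\infty$. Indeed, (13) then follows from (3), (6) and Lemma 5(a, b). Lemma 5(d) gives non-zero weights at every scale, and hence infinitely many non-zero overlaps. Lemma 4 with $s=0$ gives (14).

Suppose that $X<\infty$. By (6) and Lemma 5 there is a constant $\gamma_0>0$ with

$$u_0\ge\gamma_0,\qquad u_X\le-\gamma_0. \tag{15}$$

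We claim that, for every integer $R\ge0$,

$$\langle i\rangle\ge KR^2\ \text{ and }\ |u_i|\le2^{-R-1}\quad\Longrightarrow\quad\omega_i\le4^{-R}. \tag{16}$$

Enlarge $R_0$ so that $(6K(R+1)+1)4^{-R}\le2^{-R-2}$ for $R\ge R_0$. For $R\le R_0$, (16) follows from (10) once $d$ is large.

Assume (16) for some $R\ge R_0$, and let $\langle i\rangle\ge K(R+1)^2$ and $|u_i|\le2^{-R-2}$. Every index $i'$ within $K(R+1)$ of $i$ has $\langle i'\rangle\ge KR^2$. Moving from $i$ to $i'$ one step at a time, (10) and (16) give

$$|u_{i'}|\le2^{-R-2}+6K(R+1)4^{-R},\qquad\omega_{i'}\le4^{-R}.$$

Thus $|u_{i'}|+\omega_{i'}\le2^{-R-1}$, and Lemma 6 proves (16) for $R+1$.

If $|u_i|\le1/2$, apply (16) with the largest permitted $R$. This gives $\omega_i\le16u_i^2+4^{1-\sqrt{\langle i\rangle/K}}$. Hence there is a constant integer $i_0\ge1/\gamma_0$ such that

$$|u_{i\pm1}-u_i|\le100u_i^2+10^{-4}\langle i\rangle^{-2}\qquad\text{if }\langle i\rangle\ge i_0\text{ and }|u_i|\le\tfrac12. \tag{17}$$

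For large $d$, (10) and (15) give $u_i\ge\gamma_0/2$ for $i\le\min(i_0,X)$. We show by induction that $u_i\ge1/(1000\,i)$ for $i_0\le i\le\lceil X/2\rceil$. In each induction step $\langle i\rangle=i$. If $u_i\ge1/200$, the step follows from (10). Otherwise we use (17) and the fact that $u-100u^2$ increases on $[0,1/200]$:

$$u_{i+1}\ge\frac1{1000\,i}-\frac2{10^4\,i^2}\ge\frac1{1000(i+1)} .$$

So $u_i>0$ for all $i\le\lceil X/2\rceil$. The same argument applied to $-u_{X-i}$ gives $u_i<0$ for all $\lfloor X/2\rfloor\le i\le X$. These statements contradict each other at $i=\lceil X/2\rceil$. ∎

For (W), the theorem also bounds the correlation coefficient $\mathcal C_l$ between an attractor and its translate by $l$ patterns. With infinitely many non-zero weights, $h$ has no atoms, so $\sigma=\operatorname{sgn}h$ is an odd increasing function of the patterns. Increasing functions of independent variables are positively correlated [16]. Using this conditionally on $\xi^k$, we find

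$$\mathcal C_l\ge\max_km_km_{k-l}\ge\gamma\,(\max_km_k)^2e^{-\varepsilon|l|/d}.$$

On the other hand $\mathcal C_l\to0$, since $\sigma$ can be approximated in mean square by functions of finitely many patterns. The attractors are thus selective, although no two translates are uncorrelated.

We turn to finite sequences. From here on $d_0$ is the value given by Theorem 1 for $\varepsilon=1/2$.

**Corollary 1.** *Let $d\ge d_0$, $J_0=0$ and $2b<c<\infty$. Admissible fixed points with $m\neq0$ exist, and none has $2b$ consecutive zero overlaps.*

*Suppose in addition that $A$ is a positive semidefinite window, such as the triangular one, and that ties are broken by a fair coin. Starting from a positive overlap with a single pattern, the overlaps reach those of such a fixed point in finite time. This takes at least $c/2d-1$ steps.*

*Proof.* The possible overlap vectors form a compact convex set, invariant under changes of sign. The maximum of $Q$ on it is positive, as a small constant vector shows. For (W) we may choose a maximiser with $m\ge0$. By first-order optimality, the maximising state also maximises $\mathbb E[\sigma h]$ with its own field $h$ held fixed. So $\sigma h=|h|$, which is (2).

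If $2b$ consecutive overlaps vanish, cut the cycle in the middle of this run and extend $m$ by zeros to $\mathbb Z$. The field is unchanged, which contradicts Theorem 1.

For the last statement, the overlaps $m^t$ stay non-negative by Lemma 1(a), whose proof uses only that the new state has the sign of the field. Moreover,

$$Q(m^{t+1})-Q(m^t)=2w^t\cdot(m^{t+1}-m^t)+Q(m^{t+1}-m^t),$$

and both terms on the right are non-negative. Only finitely many overlap vectors occur, so eventually $Q(m^{t+1}-m^t)=0$. Then $w^{t+1}=w^t$, and the overlaps are stationary from time $t+1$. They are non-zero because $Q(m^0)>0$. At time $t$ they vanish outside an arc of $2dt+1$ sites, which gives the bound on the number of steps. ∎

The next theorem answers, for these networks, the question of [10] about a macroscopic number of flipping spins. The synapses are fixed first, and $|J_0|$ may be arbitrarily small.

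**Theorem 2.** *Fix $A$ in (W) or (AH) with $d\ge d_0$.*

(a) *For every $J_0<0$ there are $\eta>0$ and $c_0$ such that, for $c_0\le c\le\infty$, every admissible state satisfies $\mathbb P(\sigma h+J_0<0)\ge\eta$. Thus at least a fraction $\eta$ of the neurons flip at the next step, and there is no admissible fixed point.*

(b) *For every $J_0>0$ there is an odd $L$ such that the majority of $L$ consecutive patterns is a fixed point for all $c\ge L+2b$.*

*Proof.* (a) If the claim fails, there are admissible states $\sigma^{(p)}$, on sequences whose lengths tend to or equal infinity, with $\mathbb P(\sigma^{(p)}h^{(p)}<|J_0|)\to0$. List the non-zero weights of each state by decreasing modulus, padding with zeros if necessary. Along a subsequence the lists converge entrywise to some $v\in\ell^2$, and their squared norms converge to $\|v\|^2+z^2$ for some $z\ge0$.

By the central limit theorem, $h^{(p)}$ converges in law to $v\cdot\xi+zg$, with $g$ an independent standard Gaussian. This limit has no mass in $(-|J_0|,|J_0|)$. Hence $z=0$, and the lists converge in $\ell^2$.

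Because of this gap, $F=\operatorname{sgn}(v\cdot\xi)$ is almost surely unchanged by reversing a sign $\xi^k$ with $|v_k|<|J_0|$. By the zero–one law, $F$ depends only on the finitely many remaining signs. Let $F^{(p)}$ be this function of the corresponding patterns of the $p$th network. It is an admissible state with a non-zero overlap vector, and $\mathbb P(F^{(p)}\ne\sigma^{(p)})\to0$.

By Bessel's inequality and the boundedness of $A$, the field $\tilde h^{(p)}$ of $F^{(p)}$ differs from $h^{(p)}$ by $o(1)$ in mean square. Therefore $\mathbb P(F^{(p)}\tilde h^{(p)}<0)\to0$. This event involves a bounded number of signs, so its probability is zero for large $p$. Then $F^{(p)}$ is a fixed point without self-interaction, and the number of its non-zero overlaps is bounded. This contradicts Corollary 1 or Theorem 1.

(b) The majority state has $L$ equal positive overlaps, each at most $L^{-1/2}$, and no others. Since $\sum_j a_j=1$, the vectors $w$ and $m$ differ at no more than $4b$ sites. Hence $\sigma h\ge-\sum_k|w_k-m_k|\ge-J_0$ for large $L$. ∎

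These results also apply to period-two cycles of the original nearest-neighbour model. Call a state *fully flipping* if $\sigma h+J_0\le0$ almost surely, so that the network can alternate between $\sigma$ and $-\sigma$. The overlaps then alternate in sign, as in the lower part of the cyclic phase of [10].

**Corollary 2.** *There is $\nu_0<2/3$ such that the following holds for $a_0=\nu$, $a_{\pm1}=1-\nu$, $\nu_0<\nu<2/3$ and even $c\ge4$. At $J_0=0$, fully flipping states with $m\ne0$ exist, and none has two consecutive zero overlaps. For each $J_0>0$ there are no fully flipping states once $c$ is large enough.*

*Proof.* Replacing $\xi^k$ by $(-1)^k\xi^k$ turns $-A$ into $(2-3\nu)(1+d^2\Delta)$, with $d^2=(1-\nu)/(2-3\nu)$. Fully flipping states become fixed points of (AH) with self-interaction $-J_0/(2-3\nu)$. Since $d\to\infty$ as $\nu\uparrow2/3$, Corollary 1 and Theorem 2(a) apply. ∎

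Finally we show that, for positive semidefinite windows, the fixed points described by Theorem 1 exist. The loss of finite range is therefore not just a spreading into the symmetric mixture of all patterns.

**Proposition 1.** *Let $A$ be a positive semidefinite window with $a_1>0$, and let $c=\infty$ and $J_0=0$. The energy attains its minimum at an admissible fixed point with $m\ne0$.*

*Proof.* Constants may here depend on $A$. We first show that $\sup Q>2/\pi$. For $v_k=(L-|k|)_+$,

$$\mathbb E|v\cdot\xi|-\sqrt{2/\pi}\,\|v\|=\frac2\pi\int_0^\infty\Big(e^{-t^2\|v\|^2/2}-\prod_k\cos tv_k\Big)\frac{dt}{t^2}.$$

The range $t\le\pi/2L$ contributes at least $\gamma\sqrt L$. This follows from $\cos x\le e^{-x^2/2-x^4/12}$ on $[0,\pi/2]$, since $\sum v_k^2$ and $\sum v_k^4$ are of orders $L^3$ and $L^5$. For $\pi/2L\le t\le\pi/2$ we have $\sum_{j=1}^L\sin^2jt\ge L/2-1/(2\sin t)\ge\gamma L$, so the product is exponentially small in $L$. The remaining range contributes $O(1)$.

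Also $\|v-Av\|=O(1)$, because $A$ preserves linear functions. For large $L$, the overlaps $m^\circ$ of $\operatorname{sgn}(v\cdot\xi)$ therefore satisfy

$$Q(m^\circ)\ge\frac{(m^\circ\cdot Av)^2}{Q(v)}\ge\frac{(\mathbb E|v\cdot\xi|-\|v-Av\|)^2}{\|v\|^2}>\frac2\pi .$$

Now let $\sigma$ depend also on a standard Gaussian $g$ independent of the patterns. Put $z=\mathbb E[g\sigma]$, and maximise $Q(m)+z^2$. In a maximising sequence $(m^{(p)},z_p)$ we may assume that $m_0\ge m_1\ge m_{-1}\ge m_2\ge\dots\ge0$. Indeed, this arrangement maximises the quadratic form of a symmetric decreasing kernel among the rearrangements of a non-negative sequence [17, Theorem 371]. In particular $m_k^{(p)}\le|k|^{-1/2}$ for $k\ne0$.

Along a subsequence $m^{(p)}\to m$ entrywise, and $\|m^{(p)}\|^2+z_p^2\to\|m\|^2+z^2$ with $z\ge0$. Since $1-A$ is positive semidefinite, $Q(m)+z^2$ is at least the supremum. If $L_p\to\infty$ slowly, the variable $z_pg+\sum_{|k|>L_p}m_k^{(p)}\xi^k$ converges in law to a Gaussian of variance $z^2$, independent of the patterns, and its covariance with $\sigma^{(p)}$ tends to $z^2$. A joint limit in law with $(\xi,\sigma^{(p)})$ thus realises $(m,z)$, which is a maximiser. We have $m\ne0$, because $z^2\le2/\pi$.

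Let $h$ be the field of $m$. Comparing with the state $\operatorname{sgn}(h+\sqrt s\,g)$ and using the convexity of $Q$ gives

$$Q(m)+z^2\ge2\,\mathbb E|h+\sqrt s\,g|-Q(m)-s\qquad(s\ge0).$$

Since $\mathbb E[\sigma(h+zg)]=Q(m)+z^2$, equality holds at $s=z^2$, and $\sigma(h+zg)\ge0$. It remains to show that $z=0$.

Suppose that $z>0$, and let $\psi$ be the smooth density of $h+zg$. Differentiating twice in $s$ at the maximum gives $\psi(0)=1/2$ and $\psi''(0)\le0$. Using $\sin x=(x+x^3/3)\cos x+O(|x|^5)$, we obtain

$$m_k=\frac2\pi\int_0^\infty e^{-z^2t^2/2}\sin(tw_k)\prod_{j\ne k}\cos(tw_j)\,\frac{dt}t=w_k-\tfrac23\psi''(0)w_k^3+O(w_k^5).$$

All $m_k$ are positive, since $a_1>0$ and, with $z>0$, $w_k>0$ implies $m_k>0$. Monotonicity and square summability give $w_k=o(k^{-1/2})$. Hence, for any $\eta>0$ and all large $k$,

$$m_k\ge(1-\eta/k^2)(Am)_k .$$

For small $\eta$ and large $k$, the sequence $k^{-1/2}$ satisfies the reverse inequality, by Taylor's formula. Choose $\eta'>0$ so that $m_k-\eta'k^{-1/2}\ge0$ on $d$ consecutive sites far to the right. This difference tends to zero and cannot have a negative minimum beyond those sites. So $m_k\ge\eta'k^{-1/2}$ for all large $k$, contradicting $m\in\ell^2$. ∎

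## 5. Summary and conclusions

The exact termination of the classical correlated attractor does not survive a sufficiently long learning window, or an anti-Hebbian term close to its critical strength. In the noiseless mean-field theory without self-interaction, every non-zero admissible fixed point of these networks on the infinite sequence has infinitely many non-zero overlaps. Its local field has a positive lower density at the origin. A description by a fixed finite number of condensed patterns is then an approximation that never becomes exact.

The self-interaction has a correspondingly sharp effect. The classical attractor tolerates a finite amount of inhibition. In the networks studied here, on long sequences, any inhibition makes a macroscopic fraction of neurons flip in every admissible state, and any excitation allows fixed points of finite range. The first statement concerns the neurons. Their flips may cancel in the overlaps, and we do not claim that the overlaps must oscillate.

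Several questions remain open. We have not computed $d_0$, so the results say nothing about short windows such as $d=2$. For windows we have not treated overlaps of both signs, and the only period-two cycles considered are the fully flipping ones. Existence on the infinite sequence has been proved only for positive semidefinite windows, and we have no exponential upper bound to accompany (14).
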